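# Batching Makes Markovian Contexts Simple for Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Buyukkalayci, Hanna and Fragouli recently reduced linear bandits with Markovian action sets to single-context linear bandits. Their main theorem gives regret $O(d\sqrt{T\log T/(1-\beta)})$ with high probability, where $\beta$ is the mixing rate and the stationary distribution is unknown. We give a short, self-contained proof. Phased elimination chooses all the pulls of a batch in advance, so every error in the analysis is a sum with predetermined weights. One elementary inequality, proved here, controls all of these sums. No blocking argument, Markov chain concentration theorem or regret theorem for misspecified bandits is used. The proof also specifies the confidence level of the elimination routine, which the original statement leaves open, and we show that this level must depend on the mixing rate. As by-products, we sharpen the companion theorem for a known stationary distribution and show that the main bound holds without delayed feedback.

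## 1 Introduction

In a contextual linear bandit, the set of available actions changes from round to round. When these sets are i.i.d., Hanna et al. (2023) showed that the learner can replace them by one fixed set of averaged actions and run an ordinary linear bandit algorithm. Buyukkalayci, Hanna and Fragouli (2026), cited below as [BHF], extended this reduction to action sets generated by a uniformly geometrically ergodic Markov chain. Their main result, Theorem 5.1, bounds its regret when the stationary distribution is unknown and the linear bandit algorithm is phased elimination (PE).

Their proof has several layers. Delayed feedback is used to write the rewards as those of a slightly biased linear bandit (their Proposition 4.1). Time is split into residue classes to compare true and surrogate regret (Theorem 4.2 and Lemma D.2). The estimated actions are controlled by an inequality of Paulin (2015) on a product of two nets (Lemma D.1). Finally, a regret theorem for misspecified linear bandits is applied in each epoch (Lemma D.3).

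In this work, we replace these layers by a calculation on a single batch of PE. It rests on two observations. First, the pulls of a batch are fixed when it starts. Its estimation error and its regret are therefore sums with predetermined weights, just like the error of the estimated actions. Second, a batch is never longer than the history from which those actions were estimated. Their error is therefore covered by the confidence radius of the batch. The whole proof is in Appendices A and C. Apart from textbook inequalities, it uses only the existence of the net and the experimental design that define the algorithm.

We obtain the full bound of [BHF], including its lower-order terms. Three points in their statement need to be made explicit.

* The confidence level of PE is not specified. We scale it with the mixing time. Proposition 6.1 shows that the bound can fail at the level customary for independent noise.
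* The behavior of PE while it waits for delayed rewards is not specified. We allow arbitrary actions in those rounds.
* The constant depends on the prefactor $C_{\rm mix}$ of the mixing bound, which their proof also absorbs into constants. We display this dependence.

## 2 Related Work

The surrogate action set, its estimation over epochs and its discretization are due to Hanna et al. (2023). They also note, for i.i.d. contexts, that a constant factor of extra exploration absorbs the surrogate error. The Markovian model and both algorithms below come from [BHF], whose proof is the only earlier one that we know. PE is Algorithm 1 of Lattimore et al. (2020), and our treatment of the least-squares weights follows theirs.

A second line of work concerns bandits with dependent or delayed rewards. Zadorozhnyi et al. (2019) analyze finitely many mixing arms by conditioning on the start of an elimination phase, as we do. Abélès et al. (2025) use blocking to build confidence sets for linear bandits with mixing noise. Schlisselberg et al. (2026) study versions of PE that keep playing while feedback is outstanding.

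Hoeffding inequalities for dependent sums are well established. For Markov chains, see Paulin (2015), and Kachaiev (2026) for a short proof under a spectral gap assumption. Our Proposition 4.1 is a variant of the inequality of Rio (2000, Chapter 2) for uniformly mixing sequences. We recall the idea of interpolating the partial sums and differentiating their Laplace transform from Delyon (2009). We claim no novelty for the inequality or for this idea. Our contribution is the direct route from them to the regret bound.

## 3 Setup and Notation

Fix a horizon $T\ge3$. In round $t$ the learner sees a compact set $\mathcal A_t\subseteq\mathbb R^d$, called the context. It chooses $a_t\in\mathcal A_t$ and receives
$$r_t=\langle a_t,\theta_\star\rangle+\eta_t,$$
where $\theta_\star\in\Theta$ is unknown. The contexts and $\Theta$ lie in the Euclidean unit ball. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\langle a,\theta_\star\rangle-\langle a_t,\theta_\star\rangle\Big).$$

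Let $\mathcal H_t$ be generated by the learner's internal randomness and all observations through round $t$. The noise satisfies $\mathbb E[e^{\lambda\eta_t}\mid\mathcal H_{t-1},\mathcal A_t]\le e^{\lambda^2/2}$ for all real $\lambda$. The contexts form an exogenous Markov chain on a Polish space: the law of $\mathcal A_1$ is arbitrary, and given $\mathcal H_t$ the law of $\mathcal A_{t+1}$ is $P(\mathcal A_t,\cdot)$.

**Definition 3.1 (Uniform geometric ergodicity).** The chain is uniformly geometrically ergodic, with stationary law $\pi$ and constants $C_{\rm mix}\ge1$ and $\beta\in(0,1)$, if $\mathrm{TV}(P^k(\mathcal A,\cdot),\pi)\le C_{\rm mix}\beta^k$ for every state $\mathcal A$ and every $k\ge0$.

We assume this throughout. Put $\phi_k=\min\{1,C_{\rm mix}\beta^{k-1}\}$. Then
$$\sum_{k\ge0}\phi_k\le2+\int_0^\infty\min\{1,C_{\rm mix}e^{-(1-\beta)x}\}\,dx\le\kappa:=\frac{3+\log C_{\rm mix}}{1-\beta}.$$

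Let $a(\mathcal A,\theta)$ maximize $\langle a,\theta\rangle$ over $a\in\mathcal A$, with a fixed measurable rule for ties. To *play* $\theta$ in round $t$ means to choose $a_t=a(\mathcal A_t,\theta)$. Define
$$g_\pi(\theta)=\mathbb E_{\mathcal A\sim\pi}\,a(\mathcal A,\theta),\qquad\mu(\theta)=\langle g_\pi(\theta),\theta_\star\rangle,$$
$$\Delta(\theta)=\mu(\theta_\star)-\mu(\theta),\qquad\xi_t(\theta)=\langle a(\mathcal A_t,\theta),\theta_\star\rangle-\mu(\theta).$$
If $\theta_t$ is played in round $t$, then
$$r_t=\mu(\theta_t)+\xi_t(\theta_t)+\eta_t,\qquad\text{regret of round }t=\Delta(\theta_t)+\xi_t(\theta_\star)-\xi_t(\theta_t).\tag{1}$$
Both $\Delta(\theta_t)$ and the regret of the round lie in $[0,2]$.

For $0\le s\le t$, the law of $\mathcal A_t$ given $\mathcal H_s$ is within $\phi_{t-s}$ of $\pi$ in total variation. (The exponent $k-1$ in $\phi_k$ accommodates $s=0$.) Hence
$$\big|\mathbb E[\xi_t(\theta)\mid\mathcal H_s]\big|\le2\phi_{t-s}\qquad\text{for every }\mathcal H_s\text{-measurable }\theta.\tag{2}$$
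Our upper bounds use the chain only through (2).

## 4 Known Stationary Distribution

When $\pi$ is known, the vectors $g_\pi(\theta)$ can serve directly as the arms of a linear bandit algorithm $\Lambda$.

> **Algorithm 1** ([BHF], known stationary distribution).
> *Input:* an algorithm $\Lambda$ and a delay $\tau\ge1$.
>
> 1. In each round $t\le\tau$, play any $\theta_t\in\Theta$.
> 2. In each round $t>\tau$, let $\Lambda$ select an arm $g_\pi(\theta_t)$ based on the pairs $(g_\pi(\theta_s),r_s)$ with $s\le t-\tau-1$. Play $\theta_t$.

The following inequality is our one tool for handling dependence.

**Proposition 4.1.** *Let $X_1,\dots,X_n$ be adapted to a filtration $(\mathcal G_t)_{t=0}^n$. Let $w\in\mathbb R^n$, and let $\psi_0,\dots,\psi_n\in[0,1]$ have sum at most $K$. Suppose that*
$$\big|\mathbb E[X_t\mid\mathcal G_s]\big|\le|w_t|\,\psi_{t-s}\qquad(0\le s\le t).$$
*Then, for every $L\ge1$, with probability at least $1-2e^{-L}$,*
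$$\Big|\sum_{t=1}^nX_t\Big|\le3\sqrt{KL}\,\|w\|_2.$$

*Proof sketch.* Interpolate the partial sums linearly and apply Grönwall's inequality to the expectation of their exponential. Appendix A gives the full proof. ∎

The proposition gives the companion theorem of [BHF] at once, although the main theorem will not need it. As in that paper, the regret of $\Lambda$ on the surrogate instance is $R_T^\Lambda=\sum_{t=\tau}^T\Delta(\theta_t)$.

**Theorem 4.2.** *For every $\Lambda$ and $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$|R_T-R_T^\Lambda|\le24\sqrt{\min\{\kappa,\tau+1\}\,T\log(3/\delta)}+2\tau+4C_{\rm mix}T\beta^\tau.$$

*Proof sketch.* The parameter $\theta_t$ is determined $\tau+1$ rounds ahead, so (2) applies at all lags up to $\tau+1$. Centering at that lag removes the longer lags. See Appendix B. ∎

The delay used in [BHF] is
$$\tau=\lceil c_\tau\log T/(1-\beta)\rceil,\qquad c_\tau>1\text{ fixed}.\tag{3}$$
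With this choice $T\beta^\tau\le T^{1-c_\tau}$, and we recover their bound $O(\sqrt{T\tau\log(\tau/\delta)}+\tau)$. Since $\kappa$ can replace $\tau$ under the square root, we also save a factor $\sqrt{\log T}$ in the first term.

## 5 Unknown Stationary Distribution

When $\pi$ is unknown, $g_\pi$ is estimated on a $1/T$-net $\Theta'\subseteq\Theta$ with $|\Theta'|\le(6T)^d$. Epoch $m$ has $\tau+H_m$ rounds, where $H_m=2^{m-1}$. It therefore begins after round
$$t^{(m)}=(m-1)\tau+H_m-1.$$
If $M$ epochs begin by time $T$, then $H_M\le T$. Consequently $M\le1+\log_2T$ and $\sum_{m\le M}\sqrt{H_m}\le4\sqrt T$.

PE uses the following form of the Kiefer–Wolfowitz theorem (Lattimore et al., 2020, Section 4). Let $n_1=\lceil4d\log\log d\rceil+16$, read as $16$ if $d\le2$. Every finite set in $\mathbb R^d$ has a *design*. This is a distribution $\nu$ on at most $n_1$ of its points, spanning the same space as the set, such that
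$$x^\top\Big(\sum_y\nu(y)\,yy^\top\Big)^{-1}x\le2d\qquad\text{for every }x\text{ in the set}.$$
Inverses are taken on the span of the set.

We now write out Algorithm 2 of [BHF] with PE as its subroutine. In an *idle* round any parameter may be played, and PE does not use the reward.

> **Algorithm 2** ([BHF], unknown stationary distribution).
> *Input:* a delay $\tau\ge0$, a confidence level $\alpha$, and slacks $\rho_m\ge0$. Write $\gamma_n=\sqrt{4d\log(1/\alpha)/n}$.
>
> In each epoch $m$, run the following steps until the epoch or the horizon ends.
>
> 1. Set $g^{(m)}(\theta)=\frac1{t^{(m)}}\sum_{t\le t^{(m)}}a(\mathcal A_t,\theta)$, with $g^{(1)}$ arbitrary. Spend $\tau$ idle rounds. Set $S=\Theta'$ and $n=n_1$.
> 2. Take a design $\nu$ for $\{g^{(m)}(\theta):\theta\in S\}$, viewed as a distribution on $S$. Play each $\theta$ exactly $\lceil n\nu(\theta)\rceil$ times, in an order fixed beforehand. These rounds form a *batch* $I$ of *level* $n$.
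> 3. Spend $\tau$ idle rounds, during which the remaining rewards of the batch arrive.
> 4. With $x_t=g^{(m)}(\theta_t)$, compute $G=\sum_{t\in I}x_tx_t^\top$ and $\hat\theta=G^{-1}\sum_{t\in I}x_tr_t$. Put $\hat\mu(\theta)=\langle g^{(m)}(\theta),\hat\theta\rangle$.
> 5. Keep in $S$ those $\theta$ with $\max_S\hat\mu-\hat\mu(\theta)\le2\gamma_n+\rho_m$. Double $n$ and return to step 2.

Plain PE has $\rho_m=0$. When PE is given a misspecification level $\epsilon_m$, its slack is a constant multiple of $\sqrt d\,\epsilon_m$. The levels in [BHF] are $\epsilon_1=1$ and, with $\delta$ of order $1/T$,
$$\epsilon_m=\sqrt{\frac{36\log(4C_{\rm mix})\log(2M|\Theta'|/\delta)}{(1-\beta)\,t^{(m)}}}+\frac{C_{\rm mix}}{(1-\beta)\,t^{(m)}}+\frac2T\qquad(m\ge2).\tag{4}$$
We treat all delays and slacks together. Set
$$L=10\,d\log T,\qquad B=7\sqrt{\kappa L},\qquad\log(1/\alpha)=4B^2,\qquad\text{so that}\quad\gamma_n=4B\sqrt{d/n}.\tag{5}$$
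This is the usual radius of PE for noise with variance of order $\kappa$. Like (4), it requires knowing $\beta$ and $C_{\rm mix}$.

**Theorem 5.1.** *There is a universal constant $C$ such that, for every delay and all slacks, Algorithm 2 with the confidence level (5) satisfies, with probability at least $1-1/T$,*
$$R_T\le C\Big(d\sqrt{\kappa T\log T}+\sqrt{\tau T\log T}\Big)+\sum_{m=1}^MH_m\rho_m.$$

**Corollary 5.2 (Main theorem of [BHF]).** *Suppose also that $\tau$ is given by (3) and that $0\le\rho_m\le c_0\sqrt d\,\epsilon_m$ for a constant $c_0$. Then, with probability at least $1-1/T$,*
$$R_T\le C'\left(d\sqrt{\frac{T\log T}{1-\beta}}+\frac{\sqrt d\,\log T}{1-\beta}+\log T\sqrt{\frac{T}{1-\beta}}\right),$$
*where $C'$ depends only on $c_0$, $c_\tau$ and $C_{\rm mix}$.*

The full bound of [BHF, Appendix D.4] has four terms. Its first two are the first two above. Its third, $\sqrt{\frac{T\log T}{1-\beta}\log\frac{T\log T}{1-\beta}}$, is at least our third, and its fourth is not needed. Thus $R_T=O(d\sqrt{T\log T/(1-\beta)})$ whenever their leading term dominates, which is their Theorem 5.1.

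The proof in Appendix C has three steps.

1. Sums with predetermined weights are small (Lemma C.1).
2. Each elimination test is therefore accurate to within $\gamma_n$ (Lemma C.2).
3. The regret of a batch is then of order $B\sqrt{d|I|}$, apart from the slack, and these bounds sum geometrically.

## 6 Implications

### 6.1 Removing the Delay

Taking $\tau=0$ and $\rho_m=0$ in Theorem 5.1 gives
$$R_T\le Cd\sqrt{\frac{(3+\log C_{\rm mix})\,T\log T}{1-\beta}}$$
with probability at least $1-1/T$. This bound has no lower-order terms and needs no relation between $d$, $T$ and $\beta$. The i.i.d. reduction of Hanna et al. (2023), run with PE, thus handles Markovian contexts once its radius is widened.

The Markov property is not essential either. The proof of Theorem 5.1 applies to any context process satisfying (2) with $\phi_k\in[0,1]$, for any $\kappa\ge\max\{2,\sum_k\phi_k\}$.

### 6.2 The Confidence Level Must Depend on Mixing

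Proposition 4.1 of [BHF] centers the surrogate noise given the history $\tau$ rounds earlier. Consecutive noise terms may still be strongly correlated, whereas the guarantee of Lattimore et al. (2020) assumes independent noise. The next result shows that this difference matters. It plays no part in the upper bounds.

**Proposition 6.1.** *Let $\beta=1-T^{-1/2}$, and take $\tau$ and $\rho_m$ as in Corollary 5.2. Suppose that $d$ and $\log(1/\alpha)$ are at most $(\log T)^{O(1)}$. For all large $T$, there is an instance with two contexts and $C_{\rm mix}=1$ on which Algorithm 2 has $R_T\ge T/25$ with probability at least $(\log T)^{-O(1)}$.*

The proof is in Appendix D. The proposition covers the customary level $\alpha=1/(|\Theta'|T)$. For $d=\lceil\log T\rceil$ the instance lies in the regime of [BHF], where the target bound is $T^{3/4}$ up to logarithms. Hence Algorithm 2 needs a calibration such as (5) for the theorem to hold.

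## References

B. Abélès, E. Clerico, H. Flynn and G. Neu. Linear bandits with non-i.i.d. noise. arXiv:2505.20017, 2025.

[BHF] K. Buyukkalayci, O. Hanna and C. Fragouli. Mixing makes Markovian contexts cheap for linear bandits. arXiv:2603.12530, 2026.

B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14:752–779, 2009.

O. Hanna, L. Yang and C. Fragouli. Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. *COLT*, 1791–1821, 2023.

O. Kachaiev. A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098, 2026.

T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 5662–5670, 2020.

D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 20, 2015.

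E. Rio. *Théorie asymptotique des processus aléatoires faiblement dépendants*. Springer, 2000.

O. Schlisselberg, M. Zhang and Y. Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.

O. Zadorozhnyi, G. Blanchard and A. Carpentier. Restless dependent bandits with fading memory. arXiv:1906.10454, 2019.

## A Proof of Proposition 4.1

We may assume that $w_t\ge0$ and $\sigma:=\sqrt K\|w\|_2>0$. The case $s=t$ of the hypothesis gives $|X_t|\le w_t$. For real $x\in[0,n]$, put
$$Z_x=\exp\Big(\int_0^xX_{\lceil y\rceil}\,dy\Big)=1+\int_0^xX_{\lceil y\rceil}Z_y\,dy,\qquad z(x)=\max_{0\le y\le x}\mathbb EZ_y\ge1.\tag{6}$$
The variable $X_{\lceil y\rceil}Z_y$ is $\mathcal G_{\lceil y\rceil}$-measurable. So for $x>0$ and $t=\lceil x\rceil$,
$$\mathbb E[X_tZ_x]=\mathbb EX_t+\int_0^x\mathbb E\Big[\mathbb E[X_t\mid\mathcal G_{\lceil y\rceil}]\,X_{\lceil y\rceil}Z_y\Big]dy\le b_t\,z(x),\qquad b_t:=w_t\psi_t+\sum_{s=1}^tw_tw_s\psi_{t-s}.$$
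Taking expectations in (6) gives $z(x)\le1+\int_0^xb_{\lceil y\rceil}z(y)\,dy$. By Grönwall's inequality, $\mathbb E\exp(\sum_tX_t)\le z(n)\le\exp(\sum_tb_t)$. By Cauchy–Schwarz,
$$\sum_tb_t=\sum_tw_t\psi_t+\sum_{k=0}^{n-1}\psi_k\sum_{t>k}w_tw_{t-k}\le\sigma+\sigma^2.$$
Apply this to $\pm\lambda X_t$ with $\lambda=\sqrt L/\sigma$. We get $\mathbb E\exp(\pm\lambda\sum_tX_t)\le e^{\sqrt L+L}\le e^{2L}$. By Markov's inequality, each of the two events $\pm\lambda\sum_tX_t>3L$ has probability at most $e^{-L}$. ∎

## B Proof of Theorem 4.2

For $t>\tau$ put $Y_t=\xi_t(\theta_\star)-\xi_t(\theta_t)$. By (1), $R_T-R_T^\Lambda$ differs from $\sum_{t>\tau}Y_t$ by at most $2\tau$.

Since $\theta_t$ is $\mathcal H_{t-\tau-1}$-measurable, (2) gives $|\mathbb E[Y_t\mid\mathcal H_s]|\le4\phi_{t-s}$ for $0\le t-s\le\tau+1$. In particular, $D_t=\mathbb E[Y_t\mid\mathcal H_{t-\tau-1}]$ satisfies $|D_t|\le4\phi_{\tau+1}\le4C_{\rm mix}\beta^\tau$.

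Let $X_t=Y_t-D_t$ for $t>\tau$, and $X_t=0$ otherwise. Then $|\mathbb E[X_t\mid\mathcal H_s]|\le8\phi_{t-s}\mathbf 1\{t-s\le\tau\}$. Apply Proposition 4.1 with $w_t=8$, $K=\min\{\kappa,\tau+1\}$ and $L=\log(3/\delta)$, and add $\sum_t|D_t|$. ∎

## C Full Proofs for Algorithm 2

### C.1 Sums with Predetermined Weights

**Lemma C.1.** *Fix $0\le s<T$. Let $w_t\in\mathbb R$ and $\vartheta_t\in\Theta$, for $s<t\le T$, be $\mathcal H_s$-measurable. With probability at least $1-4e^{-L}$,*
$$\Big|\sum_tw_t\xi_t(\vartheta_t)\Big|+\Big|\sum_tw_t\eta_t\Big|\le B\|w\|_2.$$

*Proof.* Condition on $\mathcal H_s$. By (2) and Proposition 4.1, the first term is at most $6\sqrt{\kappa L}\|w\|_2$ except with probability $2e^{-L}$. By the sub-Gaussian Chernoff bound, the second is at most $\sqrt{2L}\|w\|_2$ except with probability $2e^{-L}$. The claim follows because $\kappa\ge2$. ∎

The rounds and parameters of a batch are known when it starts. This is true even if it is cut short, since epochs end at deterministic times. A completed batch $I$ of level $n$ has $n\le|I|\le n+n_1\le2n$.

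For a completed batch and $\theta\in S$, define the weights $w_t^\theta=g^{(m)}(\theta)^\top G^{-1}x_t$ for $t\in I$. These too are known when the batch starts. By the definitions of $G$ and of a design,
$$\hat\mu(\theta)=\sum_{t\in I}w_t^\theta r_t,\qquad\sum_{t\in I}w_t^\theta x_t=g^{(m)}(\theta),\qquad\|w^\theta\|_2^2=g^{(m)}(\theta)^\top G^{-1}g^{(m)}(\theta)\le\frac{2d}n.\tag{7}$$
For $m\ge2$, the error of the estimated action in the direction $\theta_\star$ is
$$e_m(\theta):=\langle g^{(m)}(\theta),\theta_\star\rangle-\mu(\theta)=\frac1{t^{(m)}}\sum_{t\le t^{(m)}}\xi_t(\theta).$$

Let $\mathcal E$ be the event that the following three statements hold.

* **(a)** For $2\le m\le M$ and $\theta\in\Theta'$, we have $|e_m(\theta)|\le B/\sqrt{t^{(m)}}$.
* **(b)** For each completed batch $I$ and each $\theta$ in its set $S$, we have $\big|\sum_{t\in I}w_t^\theta(\xi_t(\theta_t)+\eta_t)\big|\le B\|w^\theta\|_2$.
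* **(c)** For each batch $I$, both $\big|\sum_{t\in I}\xi_t(\theta_\star)\big|$ and $\big|\sum_{t\in I}\xi_t(\theta_t)\big|$ are at most $B\sqrt{|I|}$.

Each inequality is an instance of Lemma C.1. For (a), take $s=0$. For (b) and (c), apply the lemma for every $s<T$ to the batch starting in round $s+1$, with zero weights if there is no such batch. This makes at most $T|\Theta'|+T(|\Theta'|+2)\le4T(6T)^d$ applications. Therefore
$$\mathbb P(\mathcal E^c)\le16\,T(6T)^d\,T^{-10d}\le1/T.$$
The rest of the proof is deterministic.

### C.2 Accuracy of a Test

**Lemma C.2.** *On $\mathcal E$, suppose that a batch $I$ of level $n$ is followed by another batch in the same epoch $m$. Then its estimates satisfy $|\hat\mu(\theta)-\mu(\theta)|\le\gamma_n$ for all $\theta\in S$.*

*Proof.* The batches of the epoch occupy at most $H_m$ rounds, so $|I|\le H_m-1\le t^{(m)}$. In particular $m\ge2$, and (a) gives $|e_m|\le B/\sqrt{|I|}$ on $\Theta'$.

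By (1), $r_t=\langle x_t,\theta_\star\rangle-e_m(\theta_t)+\xi_t(\theta_t)+\eta_t$. Substituting this into (7),
$$\hat\mu(\theta)-\mu(\theta)=e_m(\theta)-\sum_{t\in I}w_t^\theta e_m(\theta_t)+\sum_{t\in I}w_t^\theta\big(\xi_t(\theta_t)+\eta_t\big).$$
In absolute value, the first term is at most $B/\sqrt n$. The second is at most $B\|w^\theta\|_2$ by Cauchy–Schwarz, and so is the third by (b). By (7), the total is at most $(1+2\sqrt2)B\sqrt{d/n}\le\gamma_n$. ∎

### C.3 Proof of Theorem 5.1

We work on $\mathcal E$.

*Gaps.* The definition of $a(\mathcal A,\theta)$ gives $\langle g_\pi(\theta_\star)-g_\pi(\theta),\theta\rangle\le0$. Hence
$$\Delta(\theta)\le\langle g_\pi(\theta_\star)-g_\pi(\theta),\theta_\star-\theta\rangle\le2\|\theta_\star-\theta\|_2.$$
A maximizer $\theta^\circ$ of $\mu$ over the net $\Theta'$ therefore has $\Delta(\theta^\circ)\le2/T$.

By Lemma C.2, $\theta^\circ$ survives every test that is followed by another batch in the same epoch. Every survivor $\theta$ of such a test at level $n$ has $\mu(\theta^\circ)-\mu(\theta)\le4\gamma_n+\rho_m$. So each parameter played in a batch of level $n$ satisfies
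$$\Delta(\theta_t)\le4\gamma_{n/2}+\rho_m+2/T.$$
This also holds in the first batch of an epoch, because $n_1\le20d^2$ and (5) give $\gamma_{n_1/2}\ge1$.

*Batches.* Since $|I|\le2n$, we have $4\gamma_{n/2}\le32B\sqrt{d/|I|}$. By (1) and (c), the regret of the batch is at most
$$34B\sqrt{d|I|}+|I|\,(\rho_m+2/T).$$
In epoch $m$, the levels of the completed batches double and are at most $H_m$, and at most one batch is cut short. Thus
$$\sum_{I\text{ in epoch }m}\sqrt{|I|}\le\frac{\sqrt{2H_m}}{1-2^{-1/2}}+\sqrt{H_m}\le6\sqrt{H_m}.$$

*Idle rounds.* Step 1 uses at most $\min\{T,M\tau\}\le\sqrt{TM\tau}$ rounds over all epochs. Epoch $m$ completes at most $M$ batches, so step 3 uses at most $\min\{H_m,M\tau\}\le\sqrt{H_mM\tau}$ of its rounds. Each idle round costs at most $2$.

Adding these bounds and using $\sum_m\sqrt{H_m}\le4\sqrt T$, we obtain
$$R_T\le816\,B\sqrt{dT}+10\sqrt{TM\tau}+2+\sum_{m=1}^MH_m\rho_m.$$
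Since $B=7\sqrt{10\kappa d\log T}$ and $M\le1+\log_2T$, the theorem follows. ∎

### C.4 Proof of Corollary 5.2

For $m\ge2$ we have $t^{(m)}\ge H_m/2$, so (4) gives
$$H_m\epsilon_m=O\Big(\sqrt{\kappa dH_m\log T}+\frac{C_{\rm mix}}{1-\beta}\Big).$$
The same bound is trivial for $m=1$. Summing over epochs,
$$\sum_mH_m\rho_m=O\Big(d\sqrt{\kappa T\log T}+\frac{C_{\rm mix}\sqrt d\,\log T}{1-\beta}\Big).$$
Insert this into Theorem 5.1, together with the value of $\kappa$ and the bound $\tau\le(c_\tau+1)\log T/(1-\beta)$. ∎

## D Proof of Proposition 6.1

*The instance.* Identify real numbers with multiples of a fixed unit vector in $\mathbb R^d$. Take $\Theta=\Theta'=\{-1,1\}$, $\theta_\star=1$ and no noise. The contexts are $U=\{1/2,1\}$ and $V=\{-1/4\}$. At each step the chain stays put with probability $\beta$ and is otherwise resampled uniformly. Thus $\pi$ is uniform, $C_{\rm mix}=1$, $\kappa=3\sqrt T$ and $M\tau=o(T)$.

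Consider the complete epoch $m=M-1$. For large $T$ it has $H_m\ge(T-M\tau)/4\ge T/5$, and so $\rho_m=o(1)$. Apply Proposition 4.1 to $\mathbf 1\{\mathcal A_t=U\}-1/2$. Outside an event of probability $O(1/T)$, the frequency of $U$ is $1/2+o(1)$ both in the first $t^{(m)}$ rounds and in epoch $m$. In that case
$$g^{(m)}(1)=3/8+o(1),\qquad g^{(m)}(-1)=1/8+o(1).$$

*A misleading start.* Let the $k$-th batch of the epoch be the first whose level satisfies $2\gamma_n\le1/20$. Then $k=O(\log\log T)$, and the first $k$ batches have total length $(\log T)^{O(1)}$.

Each batch follows $\tau$ idle rounds. Given the history before those rounds, the batch starts in $V$ with probability at least $1/2-\beta^\tau\ge1/3$. It then stays in $V$ with probability $1-o(1)$. So with probability at least $4^{-k}=(\log T)^{-O(1)}$, the first $k$ batches see only $V$.

*The regret.* Suppose that this event and the two frequency estimates all hold, which has probability at least $4^{-k}-O(1/T)$. Every reward in these batches is $-1/4$, and $0<x_t\le1$. Hence each of them yields
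$$\hat\theta=-\frac14\cdot\frac{\sum_tx_t}{\sum_tx_t^2}\le-\frac14,\qquad\hat\mu(-1)-\hat\mu(1)\ge\frac1{16}-o(1).$$
The threshold of the $k$-th test is at most $1/20+o(1)$, so only $-1$ remains after that test. The algorithm therefore plays $-1$ in all but $o(T)$ rounds of the epoch, losing $1/2$ whenever the context is $U$. It follows that $R_T\ge(1/4-o(1))H_m\ge T/25$ for large $T$. ∎
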